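# Predictive PAC learnability at the optimal scale and under finite exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov proved that a universally separable uniform Glivenko–Cantelli class with sample complexity $s(\delta,\varepsilon)$ is predictive PAC learnable from an infinite exchangeable sequence with $s(\delta\varepsilon,\varepsilon/2)$ examples. We replace this bound by $C_\lambda s(\delta,\lambda\varepsilon)$ for every $\lambda<2$, and show that no $\lambda>2$ is possible. The result covers image admissible Souslin classes, and needs exchangeability for only $m=O_\lambda(\varepsilon^{-1}\ln(1/\delta))$ steps beyond the training sample. For concept classes of VC dimension $d$ we find the worst-case sample complexity, up to absolute constants, for every $m$. It is $d/(\varepsilon\delta)$ when $m\varepsilon\le1$, it is $(d+k)\delta^{-1/k}/\varepsilon$ when $m\varepsilon$ is an integer $k\le\ln(1/\delta)$, and from there on it has the i.i.d. order. Finally, we show that the complexity $s(\delta,\varepsilon)$ cannot always be kept exactly, even for half-lines.

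## I. Introduction

When the inputs $X_1,X_2,\dots$ of a learning problem are exchangeable rather than independent, a sample path may stay forever in a small part of the domain. The target function $f$ then cannot be recovered, but its next value can still be predicted. Following the Glivenko–Cantelli theorem of Berti and Rigo [6], Pestov [17] therefore judged a learning rule $\mathcal L$ by its *predictive risk*

$$R=\mathbb E\bigl(\,|\mathcal L(f{\restriction}\sigma)-f|(X_{n+1})\ \big|\ X_1,\dots,X_n\bigr),\qquad \sigma=(X_1,\dots,X_n).\tag{1}$$

His main theorem concerns a universally separable class which is uniform Glivenko–Cantelli with sample complexity $s$. It gives $P\{R>\varepsilon\}<\delta$ once $n\ge s(\delta\varepsilon,\varepsilon/2)$. He asked whether $s(\delta,\varepsilon)$ examples are enough, and whether the theorem extends to image admissible Souslin classes.

Shalizi and Kontorovich [18] kept the original sample complexity by changing the criterion: they condition on the component of the de Finetti mixture instead of the observed past. Conditional risks under general processes are studied in [9]. For concept classes, the optimal i.i.d. bounds of Hanneke [13] and Aden-Ali et al. [1] carry over to (1) by de Finetti's theorem and Jensen's inequality. This gives $O((d+\ln(1/\delta))/\varepsilon)$ examples, a bound we regard as essentially known.

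These results on exchangeable inputs need an *infinite* sequence, and so exclude sampling without replacement. Suppose that only $X_1,\dots,X_{n+m}$ are exchangeable, and call $m$ the *horizon*. On a general domain, the finite de Finetti theorem of Diaconis and Freedman [10] is informative only when $m$ is of order $n^2$ or more. Closer to our setting is transductive classification, where one counts the errors on the $m$ remaining points of a fixed population. There Tolstikhin and Lopez-Paz [19] proved lower bounds of the i.i.d. order for $m\ge n$, and Yang [20] obtained upper bounds, including a logarithm-free one for a randomized learner. For the risk (1), the departure from i.i.d. behaviour turns out to happen at horizons which do not grow with $d$ or $n$.

We show that $C_\lambda s(\delta,\lambda\varepsilon)$ examples suffice for every $\lambda<2$, at a horizon of order $\varepsilon^{-1}\ln(1/\delta)$, under either of Pestov's measurability assumptions (Theorem 4.2). A factor of two between the scales of learning and of uniform convergence is known in the i.i.d. theory [16], [2]; see also [3]. Here it is reached with only a constant loss in sample size. The main tool is a one-inclusion predictor which works at all scales simultaneously, whereas those of [5], [1] work at a single scale.

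We then determine the cost of every horizon for VC classes (Corollary 4.4 and Theorem 5.1). Lastly, Theorem 5.2 shows that Pestov's first question, read literally, has a negative answer.

## II. Setting for learnability

The domain $\Omega$ is a standard Borel space. A *function class* $\mathscr F$ is a nonempty family of Borel functions $\Omega\to[0,1]$. It is a *concept class* if these take values in $\{0,1\}$. For $\sigma\in\Omega^n$ we write $f{\restriction}\sigma$ for $\sigma$ labelled by $f$. A *learning rule* assigns to each labelled sample a function $\Omega\to[0,1]$, and is jointly Borel in the sample and the argument. As in [17], its output need not belong to $\mathscr F$. The letters $C,c$ denote positive absolute constants.

Let $\mu_n$ be the empirical measure of $n$ independent points with law $\mu$, and put $\|\nu\|_{\mathscr F}=\sup_{f\in\mathscr F}|\int f\,d\nu|$. The class is *uniform Glivenko–Cantelli* with sample complexity $s(\delta,\varepsilon)\in\{1,2,\dots\}$ if

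$$P\{\|\mu_n-\mu\|_{\mathscr F}\ge\varepsilon\}<\delta\quad\text{for all }\mu\text{ and all }n\ge s(\delta,\varepsilon).$$

Our upper bounds use this property only for finitely supported $\mu$.

Call $\mathscr F$ *admissible* if, for every $N$ and every open box $U\subseteq\mathbb R^N$, the set

$$\{x\in\Omega^N:\ (g(x_1),\dots,g(x_N))\in U\text{ for some }g\in\mathscr F\}$$

is analytic. A universally separable class, whose members are pointwise limits of sequences from one countable subclass, is admissible: the set above is a countable union of Borel sets. An image admissible Souslin class [11], which has a jointly measurable parametrization by a Souslin space, is admissible too: the set is a projection of a Borel set along that space.

The *fat-shattering dimension* $\operatorname{fat}(t)$ is the supremum of those $d$ for which there are points $x_1,\dots,x_d$ and levels $l_1,\dots,l_d$ with the following property. For each choice of signs $e_i=\pm1$, some $g\in\mathscr F$ satisfies $e_i(g(x_i)-l_i)\ge t$ for all $i$. Put

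$$D=\sup_{f\in\mathscr F}\ \sup_{x,y\in\Omega}\,(f(x)-f(y)),\qquad \Phi(\gamma)=\int_0^D\operatorname{fat}(\max\{t,\gamma\})\,dt.$$

One example determines $f$ to within $D$, so we assume $D>0$ whenever $D$ is used.

Write $x^{-i}$ for a tuple $x$ with its $i$-th entry removed. A rule $\mathcal H$ has *type* $(\rho,B,J)$ if it ignores the order of the examples and, for every $f\in\mathscr F$, the loss

$$\ell(h,x)=(|h(x)-f(x)|-\rho)_+/B$$

satisfies $\ell(\mathcal H(f{\restriction}\sigma),\cdot)\le1$ for all $\sigma$, as well as

$$\sum_{i=1}^N\ell\bigl(\mathcal H(f{\restriction}x^{-i}),x_i\bigr)\le J\qquad(N\ge2,\ x\in\Omega^N).\tag{2}$$

Note that $\ell$ is convex in $h$.

We use the one-inclusion theorem [15], [14]: *if $V\subseteq\{0,1\}^N$ has VC dimension at most $d$, then the edges of the cube joining points of $V$ can be oriented with all out-degrees at most $d$.* Apart from measurability, part (a) below is its classical consequence.

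**Lemma 2.1.** *Let $\mathscr F$ be admissible.*

*(a) If $\mathscr F$ is a concept class of VC dimension $d$, it has a rule of type $(0,1,d)$.*

*(b) If $0<\kappa\le1$, $\gamma>0$ and $\Phi(\gamma)<\infty$, it has a rule of type $((1+\kappa)\gamma,2D,J)$, where $2DJ=520\,\Phi(\gamma)/\kappa$.*

*Proof.* We begin with (b). Fix $N\ge2$ and put

$$K=3+\lceil5/\kappa\rceil,\qquad\eta=\frac{2\gamma}{K-3},\qquad G=\eta\mathbb Z\cap[0,1].$$

Thus $8\le K\le9/\kappa$. For $x\in\Omega^N$, let $V(x)$ consist of those $v\in G^N$ for which some $g\in\mathscr F$ has $|g(x_i)-v_i|<\eta$ for all $i$.

*Step 1: orientations at every scale.* Let $V$ be a subset of some $V(x)$. Put $w_j=2^j\eta$, and consider the levels $j\ge0$ with $Kw_j\le2D+4\eta$. They satisfy $(K-4)w_j\le2D$, hence $2^j\gamma\le2D$. Let $q_j(v)=(\lfloor v_i/w_j\rfloor)_{i\le N}$.

For each integer $b\in[K,2K]$, the pairs $\{a,a+b\}$ with $\lfloor a/b\rfloor$ even partition $\mathbb Z$, and so do those with $\lfloor a/b\rfloor$ odd. Their $N$-th powers give $2(K+1)$ partitions of $\mathbb Z^N$ into copies of $\{0,1\}^N$.

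In any one of these cubes, the points of $q_j(V)$ form a set of VC dimension at most $\operatorname{fat}(2^j\gamma)$. Indeed, let $g$ witness $v\in V(x)$. Then $q_j(v)_i=a$ implies $g(x_i)<(a+2)w_j$, while $q_j(v)_i=a+b$ implies $g(x_i)>(a+b-1)w_j$. These two bounds differ by at least $(K-3)w_j=2^{j+1}\gamma$.

Orient each of these sets by the one-inclusion theorem, making choices which depend only on $V$. Say that $v$ is *charged at $(i,j)$* if, in at least one of the partitions, an edge in direction $i$ leaves $q_j(v)$. For given $v$ and $j$, this happens for at most $2(K+1)\operatorname{fat}(2^j\gamma)$ indices $i$. Define

$$r_i(v)=\frac{K\eta}2+\sum_{j:\ v\text{ charged at }(i,j)}2Kw_j.$$

Since $\operatorname{fat}$ is nonincreasing,

$$\sum_j2^j\gamma\operatorname{fat}(2^j\gamma)\le2\int_0^{2D}\operatorname{fat}(\max\{t,\gamma\})\,dt\le4\Phi(\gamma).$$

Therefore

$$\sum_i\Bigl(r_i(v)-\frac{K\eta}2\Bigr)\le\frac{32K(K+1)}{K-3}\Phi(\gamma)\le\frac{520}\kappa\Phi(\gamma).\tag{3}$$

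*Step 2: one prediction for all scales.* Suppose $u,v\in V$ and $u^{-i}=v^{-i}$. We claim that

$$|u_i-v_i|\le r_i(u)+r_i(v).$$

This is clear if $|u_i-v_i|<K\eta$. Otherwise, comparison with a common coordinate gives $|u_i-v_i|\le2D+4\eta$, so $Kw_j\le|u_i-v_i|<2Kw_j$ at one of our levels. Then $q_j(u)$ and $q_j(v)$ form an edge of one of the cubes. One of $u,v$ is charged at $(i,j)$, and the claim follows.

Consequently the number

$$p_i(V,v^{-i})=\max\{u_i-r_i(u):\ u\in V,\ u^{-i}=v^{-i}\}$$

lies within $r_i(v)$ of $v_i$ for every $v\in V$. An empty maximum is taken to be $0$.

*Step 3: measurability.* The finitely many sets $A_v=\{x:v\in V(x)\}$ are analytic. We enlarge them to Borel sets $B_v$, one at a time, so that no empty intersection becomes nonempty. At each stage, take the union of those intersections of the other current sets which miss $A_v$. This union is analytic, so Lusin's separation theorem supplies a Borel set $B_v\supseteq A_v$ disjoint from it.

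The set $V'(x)=\{v:x\in B_v\}$ is a Borel function of $x$. It contains $V(x)$ and is contained in $V(x')$ for some $x'$. Hence Steps 1 and 2 apply to it.

*Step 4: the rule.* Round the labels $f(x_i)$ down to $G$, obtaining $v\in V'(x)$, and predict $p_i(V'(x),v^{-i})$ at $x_i$. This prediction does not use the $i$-th label, and its error is at most $\eta+r_i(v)$. As $\eta+K\eta/2\le(1+\kappa)\gamma$, inequality (3) gives (2).

Average the prediction over all $N!$ orderings of the training and test points. This makes the rule symmetric and preserves (2), by convexity. Finally, project the prediction onto $[\bar y-D,\bar y+D]\cap[0,1]$, where $\bar y$ is the mean training label. This interval contains the true value, so the error does not increase and is now at most $2D$.

For (a), let $V(x)\subseteq\{0,1\}^N$ be the trace of the class on $x$, and form $V'(x)$ as in Step 3. Orient it by the one-inclusion theorem. If one point of $V'(x)$ is consistent with the known labels, predict according to it; if two are, use the head of the edge between them. The number of mistakes is an out-degree, hence at most $d$. Symmetrize as before. ∎

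Given $\mathcal H$ and a sample of size $n$, let $\mathcal A$ be the average of the outputs of $\mathcal H$ on the initial segments of lengths $t$, $n/2<t\le n$. This construction, and the two martingales in the next proof, are due to Aden-Ali et al. [1]. We need their result in terms of moments.

**Lemma 2.2.** *Let $\mathcal H$ have type $(\rho,B,J)$, let $f\in\mathscr F$, and let $\sigma$ be an i.i.d. sample of size $n$ from $\mu$. Then $\Lambda=\int\ell(\mathcal A(f{\restriction}\sigma),x)\,d\mu(x)$ satisfies*

$$\mathbb E\Lambda^k\le\bigl(8(J+k)/n\bigr)^k,\qquad k=1,2,\dots$$

*Proof.* Extend $\sigma$ by an independent point $X_{n+1}$. For $n/2<t\le n$, let $Z_t$ be the loss at $X_{t+1}$ of $\mathcal H$ trained on $X_1,\dots,X_t$, and put $\Lambda_t=\mathbb E(Z_t\mid X_1,\dots,X_t)$.

Permuting $X_1,\dots,X_{t+1}$ does not change $Z_{t+1},\dots,Z_n$. Hence (2) gives $\mathbb E(Z_t\mid Z_{t+1},\dots,Z_n)\le J/(t+1)$. We have $\sum_t1/(t+1)\le1$, while $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. Successive conditioning in the two directions yields

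$$\mathbb Ee^{\sum_tZ_t}\le e^{2J},\qquad\mathbb Ee^{\sum_t(\Lambda_t/2-Z_t)}\le1.$$

By the Cauchy–Schwarz inequality, $\mathbb Ee^{\sum_t\Lambda_t/4}\le e^J$. Convexity gives $\sum_t\Lambda_t\ge n\Lambda/2$, so $U=n\Lambda/8$ satisfies $\mathbb Ee^U\le e^J$. Now $z\le e^{z-1}$ and Jensen's inequality give

$$\mathbb E\Bigl(\frac U{J+k}\Bigr)^k\le e^{-k}\,(\mathbb Ee^U)^{k/(J+k)}\le1.\qquad∎$$

## III. Finitely exchangeable variables and resampling

A sequence of random variables is *exchangeable* if its law is invariant under finite permutations. We consider exchangeable sequences $X_1,\dots,X_{n+m}$ with $1\le m\le\infty$. For finite $m$ such a sequence need not be a mixture of i.i.d. sequences, and resampling will take the place of de Finetti's theorem.

Let $I=(I_1,\dots,I_n)$ consist of independent uniform indices from $\{1,\dots,n\}$, independent of the data. Write $X_I=(X_{I_1},\dots,X_{I_n})$. Our learning rule is the bagged version [8] of $\mathcal A$:

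$$\mathcal L(f{\restriction}\sigma)=\mathbb E_I\,\mathcal A(f{\restriction}X_I).\tag{4}$$

Being a finite average, it is deterministic and Borel.

Resampling is known to turn an i.i.d. bound in expectation into a leave-one-out bound, at the cost of a factor $e$; see [4]. We apply this idea to $k$ omitted points at once.

**Lemma 3.1.** *Let $\mathcal H$ have type $(\rho,B,J)$, let $f\in\mathscr F$, and let $X_1,\dots,X_{n+m}$ be exchangeable. For $u>0$ and every integer $1\le k<mu+1$, the predictive risk of the rule (4) satisfies*

$$P\{R>\rho+Bu\}\le\frac1{a_k(mu)}\Bigl(\frac{8e^2(J+k)}{nu}\Bigr)^k,\qquad\text{where }\ a_k(z)=1-\frac{k-1}z.$$

*Proof.* The case $m=\infty$ follows by passing to the limit, so let $m$ be finite. Put $\ell_i=\ell(\mathcal A(f{\restriction}X_I),X_{n+i})\in[0,1]$. By convexity,

$$R\le\rho+B\,\mathbb E(\ell_1\mid X_1,\dots,X_n).\tag{5}$$

We may therefore assume $u<1$, and then $k\le m$.

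Independently of the data and of each other, choose a uniform $k$-subset $T$ of $\{1,\dots,n+k\}$ and a tuple $I'$ of $n$ independent uniform indices from that same set of $n+k$ indices. Given $T$, the tuple $I'$ avoids $T$ with probability $(n/(n+k))^n\ge e^{-k}$. Conditionally on this event, $(X_{I'},X_T)$ has the law of $(X_I,X_{n+1},\dots,X_{n+k})$. Thus

$$\mathbb E\,\ell_1\cdots\ell_k\le e^k\,\mathbb E\prod_{i\in T}\ell(\mathcal A(f{\restriction}X_{I'}),X_i)\le e^k\,\mathbb E\Bigl(\frac1{n+k}\sum_{i=1}^{n+k}\ell(\mathcal A(f{\restriction}X_{I'}),X_i)\Bigr)^k,$$

the last step being Maclaurin's inequality. Given the data, $X_{I'}$ is an i.i.d. sample from the empirical measure of $X_1,\dots,X_{n+k}$. Lemma 2.2 gives

$$\mathbb E\,\ell_1\cdots\ell_k\le\bigl(8e(J+k)/n\bigr)^k.\tag{6}$$

Given the data and $I$, let $W$ be a sum of independent Bernoulli variables with means $\ell_1,\dots,\ell_m$. By exchangeability and (5), the event $R>\rho+Bu$ implies $\mathbb E(W\mid X_1,\dots,X_n)>mu$. The function $\psi(z)=\prod_{i=0}^{k-1}(z-i)_+$ is convex and nondecreasing, and $\psi(W)$ counts ordered $k$-tuples of distinct successes. The inequalities of Markov and Jensen give

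$$\psi(mu)\,P\{R>\rho+Bu\}\le\mathbb E\psi(W)\le m^k\,\mathbb E\,\ell_1\cdots\ell_k.$$

Since $mu>k-1$, we have, with $0^0=1$,

$$\psi(mu)\ge(mu)^k\,a_k(mu)\,\frac{(k-1)!}{(k-1)^{k-1}}\ge(mu/e)^k\,a_k(mu).$$

Together with (6), this proves the lemma. ∎

We will often use that $a_k(z)\ge1/k$ whenever $k\le z$.

## IV. Predictive PAC learnability

**Definition 4.1.** Let $0<\delta,\varepsilon<1$. A learning rule for $\mathscr F$ is *$(\delta,\varepsilon)$-predictive at $(n,m)$* if $P\{R>\varepsilon\}<\delta$ for every $f\in\mathscr F$ and every exchangeable sequence $X_1,\dots,X_{n+m}$.

The notion of [17] is the case $m=\infty$, and the requirement becomes stronger as $m$ decreases. Here is our main result.

**Theorem 4.2.** *Let $\mathscr F$ be an admissible function class, and write $k=\lceil\ln(1/\delta)\rceil$.*

*(a) For each $0<\kappa\le1$ there is a learning rule such that, for all $n,m,\delta$, all $f\in\mathscr F$ and all exchangeable $X_1,\dots,X_{n+m}$, with probability greater than $1-\delta$,*

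$$R\le\inf_{\gamma>0}\Bigl\{(1+\kappa)\gamma+\frac{C\,\Phi(\gamma)}{\kappa n}\Bigr\}+Dk\Bigl(\frac Cn+\frac2m\Bigr).\tag{7}$$

*(b) Suppose $\mathscr F$ is uniform Glivenko–Cantelli with sample complexity $s$, and let $1\le\lambda<2$. There is a learning rule which, for all $\delta\le1/2$ and $\varepsilon\le D/(2\lambda)$, is $(\delta,\varepsilon)$-predictive at $(n,m)$ whenever*

$$n\ge\frac C{(2-\lambda)^3}\,s(\delta,\lambda\varepsilon),\qquad m\ge\frac{32k}{(2-\lambda)\varepsilon}.$$

*Proof.* (a) Take the rule of Lemma 2.1(b), and apply Lemma 3.1 with $u=360(J+k)/n+k/m$. Since $k\le mu$ and $8e^2<60$, the failure probability is at most $k6^{-k}<e^{-k}\le\delta$. Moreover,

$$\rho+Bu=(1+\kappa)\gamma+\frac{360\cdot520\,\Phi(\gamma)}{\kappa n}+Dk\Bigl(\frac{720}n+\frac2m\Bigr).$$

For each $n$, choose $\gamma$ so that the sum of the first two terms is within $D/n$ of its infimum. This choice does not depend on $m$ or $\delta$, and gives (7).

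(b) Put $\alpha=\lambda\varepsilon\le D/2$ and $N=s(\delta,\alpha)$. We bound $Dk$ and $\Phi$ in terms of $N\alpha$, by the usual lower-bound constructions for uniform convergence.

Choose $f,x,y$ with $f(y)-f(x)=D'\ge3D/4$. Give $y$ the mass $p=\alpha/D'\le2/3$ and $x$ the remaining mass. With probability $(1-p)^N\ge e^{-2pN}$ the sample misses $y$, and then the empirical mean of $f$ is off by $\alpha$. Hence $\ln(1/\delta)<2pN$. As $k\le2\ln(1/\delta)$, we get

$$D\le Dk\le6N\alpha.\tag{8}$$

Next let $\mu$ be uniform on $d$ points shattered with margin $t$, and put $Y=\sum_i|\mu_N\{x_i\}-1/d|$. Take two functions which realize the sign pattern of $\mu_N-\mu$ and its opposite. Their integrals against $\mu_N-\mu$ differ by at least $2tY$, so

$$\|\mu_N-\mu\|_{\mathscr F}\ge tY.$$

Since $Y\ge2(1-N/d)$ always, it follows that

$$\operatorname{fat}(t)\le\frac{2tN}{2t-\alpha}\qquad(t>\alpha/2).\tag{9}$$

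Suppose now that $2\le d\le N$. The binomial variable $N\mu_N\{x_i\}$ has variance $v\ge N/(2d)\ge1/2$, and fourth central moment at most $3v^2+v\le5v^2$. By Hölder's inequality its mean absolute deviation is at least $\sqrt{v/5}$. Hence $\mathbb EY\ge\sqrt{d/(10N)}$.

Changing one observation changes $Y$ by at most $2/N$, so $\operatorname{Var}Y\le1/N$ by the Efron–Stein inequality. By Cantelli's inequality, $Y\ge(\sqrt{d/10}-1)/\sqrt N$ with probability at least $1/2$. As $\delta\le1/2$, this forces $t(\sqrt{d/10}-1)<\alpha\sqrt N$, and so $d\le20+20N\alpha^2/t^2$. The last bound is trivial for $d\le1$.

For $t\ge\alpha$ we have $\operatorname{fat}(t)\le2N$ by (9). Taking $d=\min\{\operatorname{fat}(t),N\}$, we obtain

$$\operatorname{fat}(t)\le40+40N\alpha^2/t^2\qquad(t\ge\alpha).\tag{10}$$

Put $\beta=2-\lambda$, use the rule of part (a) with $\kappa=\beta/8$, and evaluate (7) at $\gamma=(1-\beta/4)\varepsilon$. Then $(1+\kappa)\gamma\le(1-\beta/8)\varepsilon$, and (9) gives $\operatorname{fat}(\gamma)\le4N/\beta$. By (8) and (10),

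$$\Phi(\gamma)\le\alpha\operatorname{fat}(\gamma)+40D+40N\alpha\le284N\alpha/\beta.$$

The terms of (7) containing $1/n$ therefore add up to $O(N\varepsilon/(\beta^2n))$. This is at most $\beta\varepsilon/16$ when $n\ge C\beta^{-3}N$. The term $2Dk/m$ is at most $\beta\varepsilon/16$ by the assumption on $m$. Thus $R\le\varepsilon$ with probability greater than $1-\delta$. ∎

**Remark 4.3.** For $\lambda>2$, no bound $C_\lambda s(\delta,\lambda\varepsilon)$ holds, even with i.i.d. inputs. Fix $2\varepsilon<a<\lambda\varepsilon\le1/4$. On $\{0,\dots,M\}$ consider all functions $g+\frac12 1_{\{0\}}$, where $g$ takes values in $\{0,a\}$. Then $D\ge1/2$ and

$$\|\mu_n-\mu\|_{\mathscr F}\le a+\tfrac12|\mu_n\{0\}-\mu\{0\}|,$$

so $s(\delta,\lambda\varepsilon)$ can be chosen independently of $M$. Now take uniform inputs and a uniformly random $g$. Given the labelled sample, the errors at unseen points are independent, with means at least $a/2>\varepsilon$. For fixed $n$, therefore, $P\{R>\varepsilon\}\to1$ as $M\to\infty$, uniformly over learning rules.

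For a particular class, part (a) can be much stronger than part (b). If $\int_0^D\operatorname{fat}(t)\,dt<\infty$, it needs only $O(1/\varepsilon)$ examples at fixed confidence. By the central limit theorem, $s(\delta,\varepsilon)$ grows at least like $\varepsilon^{-2}$.

For concept classes we can treat every horizon. Define, with $k$ ranging over the integers,

$$S_m(d,\delta,\varepsilon)=\min_{1\le k<m\varepsilon+1}\ \frac{d+k}\varepsilon\,\Bigl[\delta\Bigl(1-\frac{k-1}{m\varepsilon}\Bigr)\Bigr]^{-1/k}.\tag{11}$$

**Corollary 4.4.** *An admissible concept class of VC dimension $d$ has a learning rule which, for all $m,\delta,\varepsilon$, is $(\delta,\varepsilon)$-predictive at $(n,m)$ whenever $n\ge60\,S_m(d,\delta,\varepsilon)$.*

*Proof.* Combine Lemmas 2.1(a) and 3.1, with $u=\varepsilon$ and the minimizing $k$. ∎

For $d\ge1$ and $\delta\le1/e$, the main regimes of (11) are as follows.

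| Horizon | Order of $S_m(d,\delta,\varepsilon)$ |
|---|---|
| $m\varepsilon\le1$ | $d/(\varepsilon\delta)$ |
| $m\varepsilon=k\le\ln(1/\delta)$, $k$ an integer | $(d+k)\,\delta^{-1/k}/\varepsilon$ |
| $m\varepsilon\ge\ln(1/\delta)$ | $(d+\ln(1/\delta))/\varepsilon$ |

## V. Lower bounds

The next theorem shows that (11) is the correct order at every horizon.

**Theorem 5.1.** *Let $\delta,\varepsilon\le1/100$, and suppose some rule for a concept class $\mathscr C$ is $(\delta,\varepsilon)$-predictive at $(n,m)$.*

*(a) If $\mathscr C$ consists of the subsets of $[0,1]$ with at most $d$ points, $d\ge1$, then $n\ge c\,S_m(d,\delta,\varepsilon)$.*

*(b) If $\mathscr C$ is any class of VC dimension $d\ge2$, then $n\ge c\,S_m(d,\delta,2\varepsilon)$.*

The class in (a) is image admissible Souslin and has VC dimension $d$.

*Proof.* Put $(b,u)=(d,\varepsilon)$ in case (a), and $(b,u)=(d-1,2\varepsilon)$ in case (b). It suffices to prove $n\ge cS_m(b,\delta,u)$. Write $L=\ln(1/\delta)$.

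*Step 1: reductions.* We use the classical lower bound [7], [12]. For a class of VC dimension $d$ with at least three concepts, a $\{0,1\}$-valued rule needs $c(d+L)/\varepsilon'$ i.i.d. examples to reach accuracy $\varepsilon'\le1/8$ with failure probability $\delta\le1/100$. Rounding a prediction to $\{0,1\}$ at most doubles its error, so $n\ge c(d+L)/\varepsilon$. If $mu\ge\lfloor L\rfloor$, taking $k=\lfloor L\rfloor$ in (11) finishes the proof.

Otherwise put

$$K=\lfloor mu\rfloor+1\le L,\qquad\alpha=mu-K+1\in[0,1),\qquad r=\max\{b,K\}.$$

Then $r\le Cnu$. A rule which is predictive at $(n,m)$ gives one at $(n',m)$ for every $n'>n$: discard the first $n'-n$ examples, and note that the other variables are exchangeable conditionally on them. After multiplying $n$ by an absolute constant, we may thus assume $n\ge2r/u$. In particular $K\le m\le n/2$ and $r\le n/2$.

*Step 2: a mixture of two urns.* Take $r$ tokens. If $K\le b$, mark them with the distinct symbols $1,\dots,b$. If $K>b$, mark them all with $1$. Place them uniformly at random in distinct positions among $1,\dots,n+m$. Then, with a probability $w$ to be chosen, delete one uniformly random token. Let $Y_i$ be the symbol in position $i$, or $0$ if that position is empty. The sequence $(Y_i)$ is exchangeable.

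Let $E$ be the event that exactly $r-K$ tokens lie in the first $n$ positions. Denote its probability by $P_1$ given no deletion, and by $P_0$ given a deletion. With $(r',k)=(r,K)$ and $(r-1,K-1)$ respectively, these probabilities equal

$$\binom{r'}k\frac{(m)_k\,(n)_{r'-k}}{(n+m)_{r'}}\ \ge\ e^{-K}\Bigl(\frac{r'm}{2ekn}\Bigr)^k.$$

Here $(m)_k$ is a falling factorial, and the last power is $1$ if $k=0$. We used $\binom{r'}k\ge(r'/k)^k$, $(m)_k\ge(m/e)^k$, and

$$\frac{(n)_{r'-k}}{(n+m)_{r'-k}}\ge e^{-2rm/n}\ge e^{-K}.$$

Put $\theta=r/(8e^3nu)$. For $K\ge2$ we have $r'\ge r/2$, $mu\ge K/2$ and $k\ge K/2$. For $K=1$ we have $\alpha=mu$ and $P_1\le rm/n$. Hence

$$\begin{aligned}&P_0\ge\theta^{K-1},\quad P_1\ge\theta^K&&\text{if }K\ge2,\\&P_0\ge1/e,\quad\alpha\theta\le P_1\le\alpha/2&&\text{if }K=1.\end{aligned}\tag{12}$$

Choose $w=0$ if $\alpha\ge1/2$, and $w=\min\{1/2,\,P_1/(4\alpha P_0)\}$ otherwise. Division by $\alpha=0$ is read as $+\infty$. In both cases

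$$P(E)\ge\tfrac14\min\{P_0,P_1/\alpha\}.\tag{13}$$

By symmetry, the law of $(Y_1,\dots,Y_n)$ given $E$ is the same with and without a deletion. For every sample in $E$, the posterior probability of no deletion is therefore

$$\pi=\frac{(1-w)P_1}{(1-w)P_1+wP_0}.$$

We have $\pi>\alpha$. This is clear if $w=0$, and otherwise follows from $(1-\alpha)(1-w)P_1>P_1/4\ge\alpha wP_0$.

Given a sample in $E$, the next symbol is nonzero with probability

$$p=(K-1+\pi)/m>u.$$

When nonzero, it is uniform on the set $T$ of token symbols not yet seen.

We also have $p\le4u<1/3$. If $mu\ge1/2$, then $p\le K/m\le2u$. If $mu<1/2$, then $K=1$, and (12) shows that $wP_0=P_1/(4\alpha)$. This gives $\pi\le4\alpha$ and $p\le4u$.

*Step 3: the target.* We choose the target at random so that, given $E$, the inequality $R>\varepsilon$ has probability at least $1/2$.

In case (a), take independent uniform points $z_1,\dots,z_d\in[0,1]$, and let the target be the set of these points. Put $X_i=z_{Y_i}$ if $Y_i\ne0$, and let $X_i$ be a fresh uniform point otherwise. For each fixed choice of distinct $z_j$, the sequence $(X_i)$ is exchangeable and $X_i$ almost surely determines $Y_i$. If $h$ is the learned function, then on $E$

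$$R=(1-p)\int_0^1h+p(1-\bar h),\qquad\bar h=\frac1{|T|}\sum_{j\in T}h(z_j).$$

When the target is random, the points $z_j$, $j\in T$, remain uniform given $Y_1,\dots,Y_n$ and the labelled sample. By Markov's inequality, $\bar h\le2\int h$ with conditional probability at least $1/2$. In that event $R\ge p+(1-3p)\int h>\varepsilon$.

In case (b), take shattered points $z_0,\dots,z_b$, label them by fair coins, and put $X_i=z_{Y_i}$. On $E$, the risk is at least $p$ times the mean error at the points $z_j$, $j\in T$. Flipping their labels leaves $h$ unchanged and replaces this mean by one minus itself. So $R\ge p/2>\varepsilon$ with conditional probability at least $1/2$.

*Step 4: conclusion.* Averaging over the target and using (13), we obtain $8\delta>\min\{P_0,P_1/\alpha\}$. If $K=1$, then (12) gives $\theta<8\delta$. If $K\ge2$, it gives either $\theta^{K-1}<8\delta$ or $\theta^K<8\delta\alpha$, and the latter forces $\alpha>0$.

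Now $a_1=1$, while $a_{K-1}(mu)\ge1/(K-1)$ and $a_K(mu)\ge\alpha/K$ for $K\ge2$. In every case, therefore,

$$\theta^k<8k\,\delta\,a_k(mu)$$

for some $1\le k\le K$ with $k<mu+1$. Since $(8k)^{1/k}\le8$ and $b+k\le2r$, this yields $n\ge S_m(b,\delta,u)/(128e^3)$. ∎

We return to infinite sequences and to the question whether $s(\delta,\varepsilon)$ can be kept exactly. The class of the classical Glivenko–Cantelli theorem is already a counterexample.

**Theorem 5.2.** *Let $\mathscr C$ be the class of half-lines $(-\infty,t]$ in $\mathbb R$. Let $n\ge5$ and $1/(2n)<\varepsilon<1/(n+4)$. There is $\delta<1$ for which one may take $s(\delta,\varepsilon)=n$, yet no rule is $(\delta,\varepsilon)$-predictive at $(n,\infty)$.*

*Proof.* By the quantile transformation, $\|\mu_{n'}-\mu\|_{\mathscr C}$ is stochastically largest when $\mu$ is uniform on $[0,1]$. For each $n'\ge n$ it is then below $\varepsilon$ with positive probability, namely when the ordered sample is close to the points $(2i-1)/(2n')$. This probability tends to $1$ as $n'\to\infty$, so it is bounded away from $0$. This gives $\delta$.

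It remains to show that, for any rule, $P\{R>\varepsilon\}$ can be made arbitrarily close to $1$.

Take independent variables $Q,\Theta_-,\Theta_+$, where $Q$ has the Beta$(2,2)$ law and $\Theta_\pm$ have density $\theta^{-2}$ on $[1,\infty)$. Given these, generate i.i.d. points $\xi_i$ as follows. The sign of $\xi_i$ is negative with probability $Q$. Given that the sign is $\pm$, the number $1/|\xi_i|$ is uniform on $(0,\Theta_\pm)$.

Let $A_\pm$ be the event that $\xi_{n+1}$ has sign $\pm$ and is closer to $0$ than all earlier points of that sign. Suppose $l$ of the first $n$ points have a given sign. The next point has this sign with conditional probability $(l+2)/(n+4)$. The corresponding $\Theta$ has posterior density proportional to $\theta^{-l-2}$ on $[M,\infty)$, where $M$ is the maximum of $1$ and the $l$ values $1/|\xi_i|$. A new value exceeds $M$ with probability $1-\mathbb E(M/\Theta)=1/(l+2)$, the expectation being taken under this posterior. Hence

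$$P(A_\pm\mid\xi_1,\dots,\xi_n)\ge\frac1{n+4}.\tag{14}$$

Fix $\zeta>0$. Partition $\mathbb R$ into finitely many intervals, with a cut at $0$. Let $H$ be the event that two of $\xi_1,\dots,\xi_{n+1}$ lie in the same interval, and choose the partition so that $P(H)<\zeta^2$.

Colour each $(n+1)$-subset of $\mathbb N$ by the list of the rule's predictions, rounded down to multiples of $\zeta$. The list runs over all orderings of the subset, the last point being the test point, and over all binary labellings of the other $n$ points. There are finitely many colours, so Ramsey's theorem gives an infinite homogeneous set.

Map the intervals into this set in increasing order, and let $X_i$ be the image of the interval containing $\xi_i$. The sequence $(X_i)$ is exchangeable. Let the target be a half-line which separates the images of the negative intervals from those of the positive ones.

On $(A_-\cup A_+)\setminus H$, the point $X_{n+1}$ lies above all examples labelled $1$ and below all examples labelled $0$. By homogeneity, the prediction there is within $\zeta$ of a number $y\in[0,1]$ determined by $X_1,\dots,X_n$. The error at $X_{n+1}$ is thus at least

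$$(1-y)1_{A_-}+y1_{A_+}-\zeta-1_H.$$

Since $X_1,\dots,X_n$ are functions of $\xi_1,\dots,\xi_n$, inequality (14) gives

$$R\ge\frac1{n+4}-\zeta-P(H\mid X_1,\dots,X_n).$$

If $2\zeta<1/(n+4)-\varepsilon$, Markov's inequality now yields $P\{R>\varepsilon\}\ge1-\zeta$. ∎

## VI. Conclusion

Up to a constant factor in the sample size, predicting from exchangeable inputs requires no loss of confidence relative to uniform convergence, and it achieves nearly half the error. Infinite exchangeability is not needed for this. For VC classes, each further $1/\varepsilon$ steps of the horizon add one to the exponent of the worst-case failure probability, until the i.i.d. rate is reached.

Three questions remain open. The counterexample of Theorem 5.2 has $\delta$ close to $1$: do exactly $s(\delta,\varepsilon)$ examples suffice when $\delta$ is small? Does Theorem 4.2(b) hold with a finite constant at $\lambda=2$ and $m=\infty$? Finally, the rule (4) takes fractional values even on a concept class. Can a deterministic $\{0,1\}$-valued rule attain (11) at every horizon?
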